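# Decoupling by Deletion: A Short Proof and a Correction of the Decoupling Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

How much attention must a generalizing Transformer pay to the tokens that determine its label? The Decoupling Theorem of Hidajat, Stoll and An states that, under a max-margin assumption, zero test error is equivalent to a lower bound on attention together with a norm condition on the MLP. Their argument establishes the attention bound for pairs of inputs. We obtain that bound, with the same constant, from one observation: two inputs that differ in one token become identical when the token is deleted. The same inequality bounds the MLP norm from below, and the optimizer bounds it from above. The printed theorem claims the attention bound for every individual input. We do not prove that claim, because it is false, already for modular addition. We give a counterexample and identify a case in which the printed equivalence does hold.

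## 1 Introduction

A network that groks fits its training data long before it predicts correctly on anything else [Power et al., 2022]. Hidajat, Stoll and An [2026], henceforth HSA, explain this in Transformers through two conditions. The MLP norm must lie in a suitable shell, and attention must give each informative position mass at least $\gamma$. Their main result, the Conditional Decoupling Theorem (their Theorem 4.3), says that these conditions together characterize zero test error.

The statement and its proof do not match. The statement requires $\alpha_j(s)\ge\gamma$ for each input $s$. The proof yields $\alpha_j(s)+\alpha_j(s')\ge\gamma$ for certain pairs of inputs. HSA note the difference in their Appendix C.1.3, where they identify the pair bound as the rigorous content of necessity and adopt the per-input bound as a strengthening.

This paper makes three contributions.

(i) **A proof by deletion** (§4.2). We prove the pair form of the theorem with the original threshold. The proof does not track how attention is redistributed between inputs, and it needs no lower bound on representation distances. It also derives the norm condition, with explicit radii, where HSA appeal to generalization bounds.

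(ii) **Recovery of the printed form** (§4.3). If the margin is measured to the decision boundary, the printed equivalence holds for input-independent attention. On modular addition, the printed attention bound then holds on average and on most inputs, even when attention depends on the input.

(iii) **Counterexamples** (§5). We show that the per-input bound fails in general, that the norm condition must be tied to the optimizer, and that the attention bound does not make the representation injective.

## 2 Related Works

**The Original Argument.** The closest work is HSA, and we know of no other proof of their theorem. The model, the pair inequality, the centroid defining $\Delta_{\rm emb}$, and the Lipschitz step are all theirs. They compute the ratio of the attention normalizers at two inputs, determine it by mass conservation, and derive a closed form for the difference of the representations. We skip these steps by observing that their centroid is the same at both inputs.

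**Deleting Tokens from Attention.** The identity we use for this is known. He et al. [2022] write attention with a prefix as an interpolation between attention to the prefix and attention without it. Goel et al. [2025] compute the effect of removing one token in order to choose cache evictions. Proving limitations of Transformers by bounding the influence of one token goes back at least to Hahn [2020]; see also Hahn and Rofin [2024].

**Norms and Generalization.** The Goldilocks account of grokking is due to Liu et al. [2023]. Golechha [2024] reports grokking outside the expected range of norms. Our example concerning norms uses the standard ReLU rescaling symmetry, as in Dinh et al. [2017].

## 3 Preliminaries

We work in the setting of HSA. Norms are Euclidean for vectors and Frobenius for matrices and parameter collections.

### 3.1 Sparse Sequence Classification

Inputs $s\in\mathcal V^T$ over a finite vocabulary are drawn from a distribution with support $S$. The label $f^*(s)$ is determined by the tokens at a nonempty set $\mathcal I^*$ of informative positions. Positions are numbered from $0$, and the query position $q=T-1$ is not informative.

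A **$j$-pair** consists of two inputs in $S$ that differ only at position $j$ and have different labels. As in HSA, the task is minimally sparse: a $j$-pair exists for every $j\in\mathcal I^*$.

### 3.2 Attention with One Position Deleted

Position $j$ has a value $v_j(s)=W_V(e(s_j)+p_j)$ and a score $a_j(s)\ge0$. The score depends only on $j$, $s_j$ and $s_q$, and the scores have positive sum. This includes softmax and normalized ReLU attention. The model computes

$$\alpha_j(s)=\frac{a_j(s)}{\sum_i a_i(s)},\qquad h(s)=\sum_j\alpha_j(s)v_j(s),\qquad F(s)=f(h(s)),$$

where $f(h)=W_2\,\mathrm{ReLU}(W_1h+b_1)+b_2$ has parameters $\theta$. The Lipschitz constant of $f$ satisfies

$$L_f\le\|W_1\|\,\|W_2\|\le\tfrac12\|\theta\|^2. \tag{1}$$

With position $j$ deleted, the head would output

$$m_j(s)=\frac{\sum_{i\ne j}a_i(s)v_i(s)}{\sum_{i\ne j}a_i(s)}.$$

If the denominator vanishes, then $\alpha_j(s)=1$ and we set $m_j(s)=0$. The vector $m_j$ is HSA's distractor centroid. Their Feature Separability Margin, taken over all informative positions, is

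$$\Delta_{\rm emb}=\max_{j\in\mathcal I^*}\ \max_{s\in\mathcal V^T}\|v_j(s)-m_j(s)\|.$$

Write $\mathcal Z$ for **zero test error**: for every $s\in S$, the unique largest coordinate of $F(s)$ is the one indexed by $f^*(s)$. The **classification margin** $c>0$ has the meaning it has in HSA's Appendix C.1.3. That is, when $\mathcal Z$ holds, $\|F(s)-F(s')\|\ge c$ for every $j$-pair.

### 3.3 Norm-Contractive Training

HSA's optimizers satisfy $\|\theta_{t+1}\|^2\le(1-\lambda)\|\theta_t\|^2+\bar\rho$, with $0<\lambda<1$ and $0\le\bar\rho<\infty$. Summing the geometric series gives

$$\|\theta_t\|^2\le R_t^2:=(1-\lambda)^t\|\theta_0\|^2+\bar\rho/\lambda. \tag{2}$$

Below, $\theta=\theta_t$ is the MLP at the end of training. We allow $t=\infty$ for a convergent run.

## 4 The Decoupling Theorem

### 4.1 The Structural and Norm Conditions

**Definition 4.1 (Structural Conditions).** The *per-input condition* $\mathcal B_\gamma$ holds if $\alpha_j(s)\ge\gamma$ for all $j\in\mathcal I^*$ and $s\in S$. The *pair condition* $\mathcal B^{\rm pair}_\gamma$ holds if $\alpha_j(s)+\alpha_j(s')\ge\gamma$ for all $j\in\mathcal I^*$ and all $j$-pairs $s,s'$.

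**Definition 4.2 (Norm Condition).** The condition $\mathcal N$ holds if $r_{\min}\le\|\theta\|\le r_{\max}$. We write $L_{\max}$ for any common Lipschitz bound on the MLPs of norm at most $r_{\max}$, for instance $r_{\max}^2/2$. HSA give no values for the radii. We call the shell *calibrated* if

$$r_{\min}\le\sqrt{c/\Delta_{\rm emb}}\qquad\text{and}\qquad r_{\max}\ge R_t.$$

### 4.2 Necessary and Sufficient Conditions

HSA's Assumption C.1 posits that, once attention has stabilized in $\mathcal B_\gamma$ and $\mathcal N$ holds, gradient descent fits the training set, maximizes the margin, and reaches zero test error. We need only the last clause. We state it for a general structural condition $\mathcal C$; theirs is the case $\mathcal C=\mathcal B_\gamma$.

**Assumption 4.3 (Decoupled Max-Margin, for $\mathcal C$).** If the stabilized attention satisfies $\mathcal C$ and the MLP satisfies $\mathcal N$, then training ends with zero test error.

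**Theorem 4.4 (Conditional Decoupling).** *Consider a trained model as in §3, with $\Delta_{\rm emb}>0$ and a calibrated shell. Let $\gamma=c/(L_{\max}\Delta_{\rm emb})$.*

*(a) Necessity: $\mathcal Z\implies\mathcal B^{\rm pair}_\gamma\wedge\mathcal N$.*

*(b) Sufficiency: if attention has stabilized and Assumption 4.3 holds for $\mathcal C$, then $\mathcal C\wedge\mathcal N\implies\mathcal Z$.*

*In particular, if the structural condition is read at the pair level throughout, including in the assumption, then $\mathcal Z\iff\mathcal B^{\rm pair}_\gamma\wedge\mathcal N$.*

*Proof.* **Necessity.** Splitting off the $j$th term of the weighted average gives $h=m_j+\alpha_j(v_j-m_j)$. So $h(s)$ lies within $\alpha_j(s)\Delta_{\rm emb}$ of $m_j(s)$. The two members of a $j$-pair have the same $m_j$, since $m_j$ does not involve the token at $j$. The triangle inequality through this common point gives

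$$c\ \le\ L_f\,\|h(s)-h(s')\|\ \le\ L_f\,\Delta_{\rm emb}\,\bigl(\alpha_j(s)+\alpha_j(s')\bigr). \tag{3}$$

By (2), $\|\theta\|\le r_{\max}$. Hence $L_f\le L_{\max}$, and (3) gives $\mathcal B^{\rm pair}_\gamma$. Attention weights are at most $1$, so (3) and (1) also give $c\le\|\theta\|^2\Delta_{\rm emb}$. Thus $\|\theta\|\ge r_{\min}$, and $\mathcal N$ holds.

**Sufficiency.** This is the conclusion of Assumption 4.3. ∎

**Remark 4.5 (Comparison with the Original).** Part (a) is HSA's pair-level necessity, and part (b) with $\mathcal C=\mathcal B_\gamma$ is their sufficiency. The final equivalence uses the assumption for $\mathcal B^{\rm pair}_\gamma$, which asks more than theirs does. In both papers, sufficiency rests entirely on the assumption.

Calibration is used only to establish $\mathcal N$. If one grants, as HSA do, that zero test error implies $\mathcal N$ for some other shell, then (3) proves the theorem for that shell too.

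### 4.3 Implications for Individual Inputs

Call $c$ a **decision margin** if, when $\mathcal Z$ holds, every logit vector at distance less than $c$ from $F(s)$ still predicts $f^*(s)$, for all $s\in S$. Equivalently, the correct logit leads each other logit by at least $\sqrt2\,c$.

**Corollary 4.6 (The Printed Threshold).** *In the setting of Theorem 4.4, suppose that $c$ is a decision margin and $\mathcal Z$ holds.*

*(i) Fix $j\in\mathcal I^*$ and all tokens outside position $j$. The resulting inputs in $S$ with $\alpha_j(s)<\gamma$ all have the same label.*

*(ii) If the attention distribution does not depend on the input, then $\mathcal B_\gamma$ holds.*

*(iii) For addition modulo $p$ with independent uniform operands, $\min_{j\in\mathcal I^*}\alpha_j(s)\ge\gamma$ with probability at least $1-2/p$. Moreover, $\mathbb E\,\alpha_j(s)\ge\gamma$ at both operand positions.*

*Proof.* For a $j$-pair, the open balls of radius $c$ about $F(s)$ and $F(s')$ are disjoint. So (3) holds with $2c$ on the left, and

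$$\alpha_j(s)+\alpha_j(s')\ge2\gamma. \tag{4}$$

This proves (i) and (ii). In modular addition, changing one operand always changes the label. By (i), each operand position falls below $\gamma$ with probability at most $1/p$, and a union bound gives the first claim in (iii). For the second, obtain $s'$ by adding $1$ modulo $p$ to the operand at $j$. Then $s'$ has the same distribution as $s$, and we take expectations in (4). ∎

For input-independent attention and a decision margin, (ii) and Theorem 4.4 give the printed equivalence $\mathcal Z\iff\mathcal B_\gamma\wedge\mathcal N$, under HSA's own assumption and with their constant. If $c$ is only a margin in the sense of §3.2, the proof gives (i)–(iii) with $\gamma/2$ in place of $\gamma$.

## 5 Counterexamples to the Unrestricted Statement

Nothing in §4 depends on this section, which explains why the qualifications made there are needed.

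### 5.1 Generalizing Without Attending

Zero contributes nothing to a sum, so a model can add correctly while ignoring it.

**Proposition 5.1 (Failure of Per-Input Necessity).** *Fix $p\ge2$ and $c>0$, and consider inputs $(\mathrm{bos},a,+,b,=)$ with label $a+b\bmod p$. There are fixed, pairwise distinct token values and a fixed MLP of width $2p+1$ with the following property. For every $\varepsilon\in(0,1]$, some softmax head gives zero test error, decision margin $c$, and $0<\Delta_{\rm emb}\le p$, while $\alpha_1(s)<\varepsilon$ whenever $a=0$.*

*Proof.* Give the numeral $x\in\{0,\dots,p-1\}$ the value $(x,0)$. Give $\mathrm{bos}$, $+$ and $=$ the values $(0,\frac16)$, $(0,\frac13)$ and $(0,\frac12)$. Embed each token as its value followed by a third coordinate, equal to $1$ for the numeral $0$ and to $0$ otherwise. Let $W_V$ drop that coordinate, and take the positional embeddings to be zero.

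Use the attention logits $e(s_q)^\top Me(s_j)$, where $M_{23}=2\log\varepsilon$ and all other entries vanish. On $S$, the numeral $0$ then has score $\varepsilon$ and every other token has score $1$. Writing $A\in(3,5]$ for the total score, we have

$$h(s)=(a+b,\ 1)/A.$$

Take hidden units $g_n=\mathrm{ReLU}(h_1-nh_2)$ for $-1\le n\le2p-1$. Since $a+b$ is an integer, the usual second-difference formula for a hat function gives

$$g_{n-1}-2g_n+g_{n+1}=\mathbf 1[a+b=n]/A\qquad(0\le n\le2p-2).$$

Let the logit of class $y$ be $10c$ times the sum of these expressions over $n\equiv y\pmod p$. The correct logit is $10c/A\ge2c$, and all others are zero.

The token values have diameter at most $p$, and each $m_j$ lies in their convex hull, so $\Delta_{\rm emb}\le p$. On $S$, the second coordinate of $m_1$ is positive and that of $v_1$ is zero, so $\Delta_{\rm emb}>0$. Finally, $a=0$ gives $\alpha_1=\varepsilon/A<\varepsilon$. ∎

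Fix any shell containing this MLP. Then $\gamma\ge c/(pL_{\max})$ for every $\varepsilon$. For small $\varepsilon$, therefore, $\mathcal Z$ and $\mathcal N$ hold while $\mathcal B_\gamma$ fails. The same is true with any fixed positive multiple of $\gamma$.

HSA's assumption does not exclude this model, since its premise $\mathcal B_\gamma$ is false. Nor does norm contraction, which is satisfied by a run that stays at these parameters, with $\bar\rho=\lambda\|\theta\|^2$. Appendix A gives a second example, in which gradient flow produces the violation starting from uniform attention.

### 5.2 Generalizing Outside the Shell

**Proposition 5.2 (The Outer Radius Depends on Training).** *If a model has zero test error, there are models with the same attention, the same logits, and arbitrarily large MLP norm.*

*Proof.* For $\tau>0$, replace $(W_1,b_1,W_2)$ by $(\tau W_1,\tau b_1,W_2/\tau)$. This leaves $f$ unchanged. Since $f$ is not constant, $W_1\ne0$, so the norm diverges as $\tau\to\infty$. ∎

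An upper bound on the norm must therefore come from a fact about training, such as (2).

### 5.3 Attending Without Separating

HSA's sufficiency proof first argues that $\mathcal B_\gamma$ makes the representation injective. We omitted that step, and it does not hold.

**Proposition 5.3 (Collisions Under Oracle Attention).** *For subtraction modulo $p\ge3$, a head that puts mass $\frac12$ on each operand satisfies $\mathcal B_\gamma$ for all $\gamma\le\frac12$. Yet no choice of embeddings and MLP gives zero test error.*

*Proof.* The representation $h=\frac12W_V(e(a)+e(b)+p_1+p_3)$ is symmetric in $a$ and $b$. The operand pairs $(1,0)$ and $(0,1)$ thus receive the same logits, but their labels are $1$ and $p-1$. ∎

HSA's Assumption C.1 mentions separability alongside $\mathcal B_\gamma$. Following their theorem, we have counted it among the things assumed to follow from $\mathcal B_\gamma$. If it is read as a further premise of the assumption, that premise must also be added to sufficiency, in both papers.

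## 6 Discussion

Why should attention mass matter? It limits how far a token can move the representation from where it would be without that token. Two tokens that call for different labels cannot both stay near that point, which is inequality (3). One of them can, which is why the per-input claim fails.

**Limitations and Future Work.** We have proved the pair form of the Decoupling Theorem in general, and the printed form in the case described after Corollary 4.6. Sufficiency remains conditional, as it is in HSA. By Proposition 5.3, an unconditional version would need more than bounds on attention mass and MLP norm. We make no claim about HSA's results on training dynamics or about their experiments.

## A Training Can Leave the Per-Input Condition

**Setup.** Take $\mathcal V=\{0,1,=\}$ and the two inputs $(x,=)$, with label $x\in\{0,1\}$. Use one-hot embeddings, zero positional embeddings, and $W_V=4cI$. Then $\Delta_{\rm emb}=4\sqrt2\,c$. Index the coordinates of $h$ by tokens and put

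$$z=h_1-h_{=},\qquad f(h)=\bigl(\mathrm{ReLU}(-z),\ \mathrm{ReLU}(z)\bigr).$$

Hold these parameters fixed, and choose any shell containing the MLP. Since $L_{\max}\ge L_f=\sqrt2$, the threshold $\gamma$ is a constant in $(0,\frac18]$.

Give the tokens $0$, $1$ and $=$ the attention logits $-u$, $w$ and $0$. We train $u$ and $w$, starting from $u=w=0$. The initial attention is uniform, so $\mathcal B_\gamma$ holds at the start.

**Dynamics.** Let $\sigma$ be the logistic function and $\phi(r)=\log(1+e^{-r})$. The correct output logit leads by $4c\,\sigma(u)$ on input $0$ and by $4c(2\sigma(w)-1)$ on input $1$. The cross-entropy with weight decay $\mu>0$ is therefore

$$\phi\bigl(4c\,\sigma(u)\bigr)+\phi\bigl(4c(2\sigma(w)-1)\bigr)+\tfrac\mu2(u^2+w^2).$$

Under gradient flow, each of $u$ and $w$ solves a scalar equation $\dot\xi=g(\xi)-\mu\xi$, with its own smooth, strictly positive function $g$.

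Choose $K\ge\log3$ with $\sigma(-K)<\gamma$. Then choose $\mu$ so small that $\mu K<\min_{[0,K]}g$ for both functions $g$. Both velocities are bounded below by a positive constant on $[0,K]$, so both variables pass $K$ in finite time and never return.

**Conclusion.** From then on, $\sigma(u)$ and $\sigma(w)$ are at least $\frac34$, so both leads are at least $2c$. The model has zero test error with decision margin $c$, and it satisfies $\mathcal N$. But the informative token $0$ receives attention $\sigma(-u)<\gamma$, so $\mathcal B_\gamma$ fails. ∎
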